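# A Short Proof of the Error Bound for Deterministic Diffusion Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model (DM) becomes a deterministic denoiser when its reverse means are composed without adding noise. Fesl et al. (2025) bound the distance of this denoiser from the conditional mean estimator (CME) in terms of a stepwise error. We obtain their bound from a single scalar recursion, which also removes a factor equal to the number of inference steps. Like the original proof, this one uses that the learned Gaussian transitions reverse the forward steps in the sense of Bayes' rule. We then settle what happens without that property. For arbitrary networks, the order of the original bound remains correct and is sharp, but its constant must depend on the noise level.

## 1 INTRODUCTION

A pre-trained DM (Ho et al., 2020) with $T$ steps can denoise an observation in $\mathbb R^N$. One enters the reverse process at the step $\hat t$ that matches the signal-to-noise ratio (SNR) and applies the learned means $f_{\hat t},\dots,f_1$ in turn. Write $f_{1:\hat t}$ for their composition. The main result of Fesl et al. (2025, Theorem 4.4) is

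$$
\begin{aligned}
\big\|\mathbb E[x_0\mid x_{\hat t}]-f_{1:\hat t}(x_{\hat t})\big\|
\le{}& 2NL_1(1+\log\hat t)\,\mathcal O(T^{-\gamma/2})\\
&+\big(4L_1\hat t\log\hat t+(4L_1+2)\hat t+2L_1\log\hat t+2L_1-1\big)\Delta .
\end{aligned}\tag{1}
$$

Here $\Delta$ bounds the stepwise error, $L_1$ is the Lipschitz constant of $f_1$, and the forward steps have variance $\mathcal O(T^{-\gamma})$. Their proof passes through the composition of the exact conditional means, expands the CME into Jensen gaps, and estimates four separate error sums. This raises the question: *Can the denoiser be compared with the true reverse process directly?*

**Theorem 1.1 (Main result (informal)).** *In the setting in which Fesl et al. prove (1), the distance to the CME is at most*

$$
\Delta+L_1(1+\log\hat t)\big(\Delta+N\,\mathcal O(T^{-\gamma/2})\big).
$$

We make three contributions.

1) We prove this bound, which implies (1) with its stated constants. The complete proof consists of Appendices A and B and uses no result of Fesl et al.

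2) We identify how the original proof uses its hypothesis on the reverse transitions: it treats them as Bayes reversals of the forward steps. If the hypothesis is read as allowing arbitrary means, then (1) is false, as we show by an example.

3) For arbitrary means, a separate argument gives the bound $\mathcal O(\hat t\log\hat t)\Delta$ at every fixed noise level. The asymptotic form of (1) thus holds under either reading.

## 2 RELATED WORK

**Deterministic Denoising with DMs.** The denoiser, the error assumption and the bound (1) are due to Fesl et al. (2025), and we know of no other proof of (1). We keep their idea of telescoping the Lipschitz constants into a harmonic sum. They obtain these constants from a derivative identity of Dytso et al. (2020), which we replace by a comparison of two densities. Pesme et al. (2025) study a related noise-free iteration and prove that it converges to the posterior mode for smooth log-concave priors.

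**Propagation of Errors.** Unrolling a one-step Lipschitz inequality is a standard stability argument. The closest instance for DMs is that of Mbacke and Rivasplata (2024, Section 3.2), who compare two runs of the learned sampler to bound a Wasserstein distance. They also note the constant $b_t$ used below. We apply such a recursion to a different pair: the true latent variables given the observation, and the deterministic iterates.

**Gaussian Reweighting.** Our treatment of arbitrary networks writes successive posteriors as Gaussian reweightings of one measure, as in stochastic localization (Eldan, 2013; Montanari, 2023). Its potential function is modeled on the analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006).

## 3 PRELIMINARIES

**Problem Formulation.** We observe $x_0\in\mathbb R^N$ in additive white Gaussian noise of variance $\eta^2$, where $\mathbb E[x_0]=0$ and $\mathbb E\|x_0\|_2^2=N$. Conditional laws are given by Bayes' formula, so they are defined for every value of the conditioning variable. The norm is Euclidean unless stated otherwise.

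**Diffusion Models.** Let $\beta_t\in(0,1)$, $\alpha_t=1-\beta_t$, $\bar\alpha_t=\alpha_1\cdots\alpha_t$ and $\bar\alpha_0=1$. The forward chain has transitions

$$
q(x_t\mid x_{t-1})=\mathcal N(\sqrt{\alpha_t}\,x_{t-1},\beta_tI).\tag{2}
$$

Gaussian conditioning gives $q(x_t\mid x_0)=\mathcal N(\sqrt{\bar\alpha_t}\,x_0,(1-\bar\alpha_t)I)$ and (Ho et al., 2020)

$$
q(x_{t-1}\mid x_t,x_0)=\mathcal N(a_tx_0+b_tx_t,\sigma_t^2I),\tag{3}
$$

where

$$
a_t=\frac{\sqrt{\bar\alpha_{t-1}}\,\beta_t}{1-\bar\alpha_t},\qquad
b_t=\frac{\sqrt{\alpha_t}\,(1-\bar\alpha_{t-1})}{1-\bar\alpha_t},\qquad
\sigma_t^2=\frac{\beta_t(1-\bar\alpha_{t-1})}{1-\bar\alpha_t}\le\beta_t .
$$

In particular, $a_1=1$ and $b_1=\sigma_1=0$. The learned reverse transitions are

$$
p_\theta(x_{t-1}\mid x_t)=\mathcal N(f_t(x_t),\sigma_t^2I).\tag{4}
$$

Throughout, the schedule satisfies

$$
\beta_1\le\dots\le\beta_T=\mathcal O(T^{-\gamma}),\qquad\gamma>0.\tag{5}
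$$

**The Denoiser.** The SNR of step $t$ is $s_t=\bar\alpha_t/(1-\bar\alpha_t)$, and $\hat t$ minimizes $|s_t-\eta^{-2}|$. From the normalized observation $z$, the denoiser computes

$$
z_{\hat t}=z,\qquad z_{t-1}=f_t(z_t),\qquad z_0=f_{1:\hat t}(z).\tag{6}
$$

We study its distance to the CME,

$$
\operatorname{err}(z)=\big\|\mathbb E[x_0\mid x_{\hat t}=z]-z_0\big\|.
$$

## 4 DISTANCE TO THE CME

### 4.1 The Lipschitz Constant

Call (4) a *Bayes reversal* at step $t$ if, for some law of $x_{t-1}$, it is the posterior of $x_{t-1}$ given $x_t$ under (2). This is how Fesl et al. use (4). Their Appendix B applies to it a derivative identity for posteriors in a Gaussian channel and concludes that $f_t$ has Jacobian $b_tI$.

**Lemma 4.1.** *If (4) is a Bayes reversal at a step $t\ge2$, then $f_t(z)-f_t(z')=b_t(z-z')$ for all $z,z'$.*

*Proof sketch:* Compute the ratio of the posteriors at $z$ and $z'$ from (2), and again from (4). See Appendix A.

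**Discussion:** Formula (4) alone places no restriction on $f_t$, so the Lipschitz lemma of Fesl et al. (their Lemma 4.1) needs this reading. Section 5 shows that (1) also fails for unrestricted $f_t$.

### 4.2 Analysis with Bayes Reversals

The following is Assumption 4.3 of Fesl et al.

**Assumption 4.2.** For all $1\le t\le\hat t$ and $z\in\mathbb R^N$,

$$
\mathbb E\big[\|a_tx_0+b_tz-f_t(z)\|\ \big|\ x_t=z\big]\le\Delta.\tag{7}
$$

**Theorem 4.3 (Main Result).** *Let $\|\cdot\|$ be any $\ell_p$ norm, $1\le p\le\infty$. Suppose that (5) and Assumption 4.2 hold and that $f_1$ is $L_1$-Lipschitz. For $2\le t\le\hat t$, let (4) be a Bayes reversal or, more generally, let $f_t$ be $b_t$-Lipschitz. Then, for every $z$,*

$$
\operatorname{err}(z)\le\Delta+L_1(1+\log\hat t)\Big(\Delta+N\sqrt{\beta_{\hat t}}\Big).\tag{8}
$$

*In particular, (1) holds. For the Euclidean norm, $N$ may be replaced by $\sqrt N$.*

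*Proof sketch:* Let $e_t$ be the expected distance between the latent $x_t$ and the iterate $z_t$, given $x_{\hat t}=z$. One reverse step multiplies $e_t$ by at most the Lipschitz constant of $f_t$ and adds at most $\Delta+N\sigma_t$. Since $b_2\cdots b_t\le1/t$, these contributions form a harmonic sum. See Appendix B.

**Discussion:** The exact conditional means never appear. They are not known to be Lipschitz, so the original proof has to convert them back into the maps $f_t$ inside every Jensen gap. That conversion produces a double sum, and with it the factor $\hat t$ that is present in (1) and absent from (8).

### 4.3 Analysis with Arbitrary Networks

The next result is not needed for Theorem 4.3. It covers the reading in which (4) only names the maps $f_t$.

**Theorem 4.4.** *Suppose that (5) and Assumption 4.2 hold, with arbitrary maps $f_1,\dots,f_{\hat t}$. Then, for every $z$,*

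$$
\operatorname{err}(z)\le\sqrt{1+\eta^2}\,(47+10\log\hat t)\,\hat t\,\Delta.\tag{9}
$$

*Proof sketch:* The posterior of $x_0$ at $z_t$ is the initial posterior multiplied by a Gaussian weight. The center of this weight is a running average of the network's predictions of $x_0$, and it ends at $z_0$. While the weight is wide, the center stays near the CME. Afterwards, a monotone potential keeps half of the posterior mass near the center, which limits the length of each step. See Appendix C.

**Discussion:** At a fixed noise level, (9) gives the asymptotic form $\mathcal O(T^{-\gamma/2}\log\hat t)+\mathcal O(\hat t\log\hat t)\Delta$ of (1), even without its first term. No Lipschitz constant enters. For another $\ell_p$ norm, norm equivalence costs a factor of at most $\sqrt N$.

## 5 A WORST-CASE EXAMPLE

**Proposition 5.1.** *Fix $\eta>0$, and let $N=1$ and $\beta_t=T^{-1/2}$. For every large $T$ there are a normalized prior, continuous piecewise linear maps $f_t$ with $L_1\le1+o(1)$, a number $\Delta\ge1$ and an input $z$ such that Assumption 4.2 holds and*

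$$
\operatorname{err}(z)\ge\big(c(\eta)-o(1)\big)\,\hat t\log\hat t\;\Delta,
\qquad
c(\eta)=\frac{\eta^2}{\sqrt{1+\eta^2}\,\log(1+\eta^2)},
$$

*where $o(1)$ refers to $T\to\infty$.*

*Proof sketch:* We choose a prior whose initial posterior is nearly flat over a long interval. A constant bias in the network then accumulates without any restoring effect. See Appendix D.

**Discussion:** The order $\hat t\log\hat t$ in Theorem 4.4 is therefore optimal. Since $c(\eta)$ is unbounded, the constant must depend on $\eta$. In this example the right side of (1) is at most $(4+o(1))\,\hat t\log\hat t\,\Delta$, whereas $c(\eta)>4.5$ for $\eta^2=1000$. Hence (1) is false for arbitrary networks.

## 6 CONCLUSION

Following the distance between the true latents and the deterministic iterates proves the bound of Fesl et al. in one recursion and improves it by a factor of order $\hat t$ in the stepwise error. For arbitrary networks, their order of growth is exactly right, with a constant that depends on the noise level.

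**Limitations.** The hypotheses inherited from the original theorem are strong. By Lemma 4.1, Bayes reversals of the form (4) have affine means. Moreover, $\Delta$ includes the spread of the posterior and is positive even for a perfectly trained network. By (13) and (15) below, $\sqrt{1+\eta^2}\,\hat t\Delta$ is at least the smallest mean absolute error attainable in estimating $x_0$ from $x_{\hat t}$. For a fixed non-degenerate prior and bounded $s_{\hat t}$, the bounds (1) and (9) thus do not tend to zero, and we make no claim of convergence to the CME.

## A Proof of Lemma 4.1

Consider the density of the posterior given $x_t=z$ with respect to the posterior given $x_t=z'$. As a function of $x$, it is proportional to

$$
\exp\!\big(\sqrt{\alpha_t}\,\langle z-z',x\rangle/\beta_t\big)\ \text{ by (2)},
\qquad\text{and to}\qquad
\exp\!\big(\langle f_t(z)-f_t(z'),x\rangle/\sigma_t^2\big)\ \text{ by (4)}.
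$$

The two linear exponents must agree, and $\sigma_t^2\sqrt{\alpha_t}/\beta_t=b_t$. ∎

## B Proof of Theorem 4.3

Write $n=\hat t$ and put $L_t=b_t$ for $t\ge2$. By Lemma 4.1, each $f_t$ with $t\le n$ is $L_t$-Lipschitz. Take all expectations conditionally on $x_n=z$, and let

$$
e_t=\mathbb E\|x_t-z_t\|,\qquad\text{so that } e_n=0 .
$$

By the Markov property, this conditioning changes neither (3) nor the law of $x_0$ given $x_t$, for $t\le n$. Thus, with $\epsilon\sim\mathcal N(0,I)$,

$$
x_{t-1}-z_{t-1}=\big(f_t(x_t)-f_t(z_t)\big)+\big(a_tx_0+b_tx_t-f_t(x_t)\big)+\sigma_t\epsilon .
$$

Taking norms and expectations, and using (7) and $\mathbb E\|\epsilon\|\le\mathbb E\|\epsilon\|_1\le N$, gives

$$
e_{t-1}\le L_te_t+\Delta+N\sigma_t .\tag{10}
$$

The product of the $b_t$ telescopes. By $\bar\alpha_t\le\alpha_1^t$ and the inequality of arithmetic and geometric means,

$$
b_2\cdots b_t=\frac{1-\alpha_1}{\sqrt{\alpha_1}}\cdot\frac{\sqrt{\bar\alpha_t}}{1-\bar\alpha_t}
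\le\frac{\alpha_1^{(t-1)/2}}{1+\alpha_1+\dots+\alpha_1^{t-1}}\le\frac1t .\tag{11}
$$

Since $\sigma_1=0$ and $\sigma_t\le\sqrt{\beta_n}$, Jensen's inequality and (10) yield

$$
\operatorname{err}(z)\le e_0\le\Delta+L_1\big(\Delta+N\sqrt{\beta_n}\big)\sum_{t=1}^{n-1}b_2\cdots b_t ,\tag{12}
$$

where the empty product is $1$. By (11), the sum is at most $1+\log n$, which proves (8). For the Euclidean norm, use $\mathbb E\|\epsilon\|_2\le\sqrt N$ in (10).

Finally, (8) implies (1) because $\sqrt{\beta_n}=\mathcal O(T^{-\gamma/2})$, $1\le2n-1$, and $L_1(1+\log n)\le2L_1\log n+2L_1$. ∎

## C Proof of Theorem 4.4

Write $n=\hat t$. We may assume $\Delta>0$, since the case $\Delta=0$ follows by taking a limit.

**Posteriors along the iteration.** Let $\pi_t$ be the law of $x_0$ given $x_t=z_t$. Define the prediction $u_t$ by $z_{t-1}=a_tu_t+b_tz_t$, so that $u_1=z_0$. Then (7) reads

$$
\int\|x-u_t\|\,d\pi_t(x)\le r_t:=\Delta/a_t .\tag{13}
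$$

Averaging the triangle inequality over a ball gives the following fact:

(∗) If a ball with center $c$ and radius $\rho$ has $\pi_t$-mass at least $m$, then $\|u_t-c\|\le\rho+r_t/m$.

With $h_t=\sqrt{\bar\alpha_t}\,z_t/(1-\bar\alpha_t)$, the density of $\pi_t$ relative to the prior is proportional to $\exp(\langle h_t,x\rangle-s_t\|x\|^2/2)$. Substituting the values of $a_t$ and $b_t$ gives $h_{t-1}=h_t+(s_{t-1}-s_t)u_t$ for $t\ge2$. Put

$$
S_t=s_t-s_n,\qquad S_0=\infty,\qquad\lambda_t=1-S_t/S_{t-1}\in(0,1],
$$

$$
v_n=u_n,\qquad v_{t-1}=(1-\lambda_t)v_t+\lambda_tu_t .
$$

Then $v_0=z_0$. By induction $S_tv_t=h_t-h_n$ for $t\geq 1$, and so

$$
d\pi_t\propto e^{-S_t\|x-v_t\|^2/2}\,d\pi_n\qquad(1\le t\le n).\tag{14}
$$

Let $\tau_t=1/\bar\alpha_t-1$. This sequence starts at $\tau_0=0$ and has nondecreasing increments $\beta_t/\bar\alpha_t$. Hence

$$
\frac{\sqrt{\bar\alpha_{t-1}}}{a_t}=\frac{\tau_t}{\tau_t-\tau_{t-1}}\le t,
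\qquad
\frac{\sqrt{\bar\alpha_{t-1}}\,\lambda_t}{a_t}=\frac{\tau_n}{\tau_n-\tau_{t-1}}\le\frac{n}{n-t+1}.
$$

Also $\bar\alpha_{n-1}\ge1/(1+\eta^2)$, since otherwise step $n-1$ would match the SNR better than step $n$. With $r=\sqrt{1+\eta^2}\,n\Delta$, we obtain

$$
r_t\le r,\qquad\sum_{t=1}^n\lambda_tr_t\le r(1+\log n).\tag{15}
$$

**Wide weights.** Let $k\in\{0,\dots,n-1\}$ be the largest index with $S_k>(8r)^{-2}$. Let $B$ be the closed ball of radius $2r$ about $u_n$. Markov's inequality gives $\pi_n(B)\ge1/2$.

Suppose that $t>k$ and $\|v_t-u_n\|\le6r$, which is true for $t=n$. The weight in (14) is at most $1$ everywhere and at least $e^{-1/2}>1/2$ on $B$. So $\pi_t(B)\ge1/4$, and (∗) gives $\|u_t-u_n\|\le6r$. By convexity, $\|v_{t-1}-u_n\|\le6r$. Induction yields

$$
\|v_k-u_n\|\le6r.\tag{16}
$$

**Narrow weights.** Define radii by $\psi_k=15r$ and $\psi_{t-1}=(1-\lambda_t/2)\psi_t+4\lambda_tr_t$. For $1\le t\le k$, set

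$$
\varphi_t(x)=\frac{S_t}{2}\big(\psi_t^2-\|x-v_t\|^2\big),
\qquad
H_t=\int\big(e^{\varphi_t}-1\big)_+\,d\pi_n .
$$

We show by downward induction that $H_t\ge1$. By (16), on $B$ we have $\varphi_k\ge(225-64)/128>\log3$, so $H_k\ge1$.

Assume $H_t\ge1$, and let $A=\{\varphi_t>0\}$, the open ball of radius $\psi_t$ about $v_t$. The measure $e^{\varphi_t}d\pi_n$ is proportional to $\pi_t$. It has mass at least $1$ on $A$ and at most $1$ off $A$. Thus $\pi_t(A)\ge1/2$, and (∗) gives

$$
\|u_t-v_t\|\le\psi_t+2r_t.\tag{17}
$$

Now let $t\ge2$, and abbreviate $\lambda=\lambda_t$ and $R=\|x-u_t\|$. On $A$, (17) gives $R\le2\psi_t+2r_t$. Squaring $\|x-v_{t-1}\|\le(1-\lambda)\|x-v_t\|+\lambda R$ therefore shows that, on $A$,

$$
\|x-v_{t-1}\|^2-(1-\lambda)\|x-v_t\|^2\le2\lambda R\,(\psi_t+\lambda r_t).
$$

Squaring the recursion for the radii gives

$$
\psi_{t-1}^2-(1-\lambda)\psi_t^2\ge4\lambda r_t\,(\psi_t+\lambda r_t).
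$$

The mean of $R$ under $\pi_t(\cdot\mid A)$ is at most $2r_t$, and $S_t=(1-\lambda)S_{t-1}$. The last two displays thus imply $\int_A(\varphi_{t-1}-\varphi_t)\,d\pi_t\ge0$. By convexity of the exponential,

$$
H_{t-1}\ge\int_A\big(e^{\varphi_{t-1}}-1\big)\,d\pi_n
\ge H_t+\int_A(\varphi_{t-1}-\varphi_t)\,e^{\varphi_t}\,d\pi_n\ge1 .
$$

This completes the induction, so (17) holds for all $1\le t\le k$.

**Summation.** We have $v_{t-1}-v_t=\lambda_t(u_t-v_t)$ and $\lambda_t\psi_t=2(\psi_t-\psi_{t-1})+8\lambda_tr_t$. By (17) and (15),

$$
\|z_0-v_k\|\le\sum_{t=1}^k\lambda_t(\psi_t+2r_t)\le2\psi_k+10\sum_{t=1}^k\lambda_tr_t\le(40+10\log n)\,r .
$$

This also holds when $k=0$, since $v_0=z_0$. By (13), the CME lies within $r$ of $u_n$. Adding this and (16) proves (9). ∎

## D Proof of Proposition 5.1

We use the notation of Appendix C, with $\beta=T^{-1/2}$ and $\alpha=1-\beta$. As $T\to\infty$, we have $\bar\alpha_n\to1/(1+\eta^2)$ and $n\beta\to\log(1+\eta^2)$. In particular, $2\le n<T$ for large $T$. Fix such a $T$, and let $d$ be a large parameter.

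**Prior.** On $J=[-d^2,d^2]$, take the symmetric density

$$
p(x)\propto\exp\!\big((s_n-1/d)\,x^2/2-K|x|\big).
$$

For large $d$, its variance is at least $d^4/3$ when $K=0$, and it tends to $0$ as $K\to\infty$. By continuity, choose $K>0$ so that the variance is $1$.

For $t\le n$, the posterior given $x_t=y$ has density proportional to $\exp(hx-K|x|-\kappa_tx^2/2)$ on $J$. Here $h=\sqrt{\bar\alpha_t}\,y/(1-\bar\alpha_t)$ and $\kappa_t=S_t+1/d$. Its mode $M_t(y)$ is the projection of $\operatorname{sign}(h)(|h|-K)_+/\kappa_t$ onto $J$.

This density equals that of $\mathcal N(M_t(y),1/\kappa_t)$ times a log-concave factor that is maximal at $M_t(y)$. On either side of the mode, such a factor can only lower the mean distance to the mode. Therefore

$$
\mathbb E\big[|x_0-M_t(y)|\ \big|\ x_t=y\big]\le\kappa_t^{-1/2}\le\sqrt d.\tag{18}
$$

**Network.** For $t\le n$, let $f_t(y)=a_tM_t(y)+b_ty+d$. Since $a_t\le1$, (18) gives Assumption 4.2 with $\Delta=d+\sqrt d$. The map $f_1=M_1+d$ has Lipschitz constant at most $s_1/(\sqrt\alpha\,(s_1-s_n))=1+o(1)$.

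**Error.** Choose the input $z$ so that $h_n=K$. Then $M_n(z)=0$, and by (18) the CME has absolute value at most $\sqrt d$.

Put $w_t=(h_t-K)/\kappa_t$, so that $w_n=0$. As long as $0\le w_t\le d^2$, we have $M_t(z_t)=w_t$ and $u_t=w_t+d/a_t$. The recursion for $h_t$ then becomes

$$
w_{t-1}=w_t+\frac{S_{t-1}-S_t}{S_{t-1}+1/d}\cdot\frac{d}{a_t}\qquad(t\ge2).
$$

The first fraction is at most $\lambda_t$ and tends to $\lambda_t$ as $d\to\infty$. Let $\Lambda=\sum_{t=1}^n\lambda_t/a_t$. For $d\ge\Lambda$, every $w_t$ stays in $[0,d^2]$. Since $z_0=w_1+d$ and $\lambda_1=a_1=1$, we conclude that $\operatorname{err}(z)/\Delta\to\Lambda$ as $d\to\infty$.

Finally, use the formula for $\lambda_t/a_t$ in Appendix C with $j=n-t+1$. The inequalities $\alpha^{j/2}\ge\alpha^j\ge1-j\beta$ give

$$
\Lambda=\frac{1-\bar\alpha_n}{\sqrt{\bar\alpha_n}}\sum_{j=1}^n\frac{\alpha^{j/2}}{1-\alpha^j}
\ge\frac{1-\bar\alpha_n}{\sqrt{\bar\alpha_n}}\Big(\frac{\log n}{\beta}-n\Big)
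=\big(c(\eta)-o(1)\big)\,n\log n .
$$

Taking $d$ large enough for each $T$ completes the proof. ∎
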